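# Below the Critical Rate, the Gaussian Source-Channel Sphere-Packing Exponent Is Achievable Exactly When the Limiting Bandwidth Ratio Is One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the excess-distortion exponent of a memoryless Gaussian source sent over the additive white Gaussian noise channel, with a per-codeword power constraint and a squared-error threshold below the source variance. An explicit code that maps $k$ source symbols to $k+1$ channel symbols attains Csiszár's sphere-packing exponent, even below the critical rate. For every limiting bandwidth ratio other than one, that exponent is not achievable below the critical rate. With unlimited bandwidth we find the optimal exponent at every energy, and below the critical rate it equals the expurgated exponent.

## I. Introduction

Consider a source vector $V\sim\mathcal N(0,I_k)$ and the additive white Gaussian noise (AWGN) channel $Y=X+Z$, where $Z\sim\mathcal N(0,I_n)$. The codeword $X$ is a function of $V$ and must always satisfy $\|X\|^2\le nP$. A decoder $g$ *fails* if $\|V-g(Y)\|^2>k\Delta$, where $0<\Delta<1$ is fixed. The probability of failure is $p_e$.

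An exponent $E$ is achievable at transmission rate $t>0$ if some sequence of codes with $n\to\infty$ and $k/n\to t$ satisfies
$$p_e\le e^{-nE+o(n)}.$$
The supremum $E_J(t)$ of the achievable exponents is itself achievable, by a diagonal argument. We assume $t\log(1/\Delta)<\log(1+P)$, since otherwise $E_J(t)=0$.

For discrete systems, Csiszár gave random-coding and sphere-packing bounds for joint source-channel coding (JSCC), first for lossless transmission [1] and then with a distortion threshold [2]. The bounds agree when the source sequences that dominate the error probability have a rate above the critical rate of the channel. For lower rates he derived expurgated exponents [2], which were revisited in [3], [5]. Moeini and Guillén i Fàbregas [4] showed that two classes of source sequences suffice for the second of these. That exponent contains a weakened channel term, because codewords of different classes must be told apart. These low-rate results come without a matching converse.

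Zhong, Alajaji and Campbell [6] extended the random-coding and sphere-packing bounds to the Gaussian system. Their bounds also separate below the critical rate. Kochman and Wornell [7] analysed uncoded schemes and thereby found the optimal exponent in some previously open cases.

Starting from [4], we ask what the true exponent is below the critical rate, and whether identifying the class must cost anything. For the Gaussian system above, we prove the following.

1. At $t=1$ the sphere-packing exponent is achievable for all admissible $P$ and $\Delta$. The code has $n=k+1$ and linear complexity. As $P\to\infty$, its exponent is asymptotically at least twice the expurgated exponent.
2. At every $t\ne1$, the sphere-packing exponent is not achievable below the critical rate.
3. With unlimited bandwidth and fixed energy per source symbol, the expurgated exponent is optimal below the critical rate. This also holds for discrete sources under a single-letter condition on the threshold.

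*Notation:* Logarithms are natural, and $\psi(z)\triangleq\frac12(z-1-\log z)$. For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\operatorname{mmse}(A|B)\triangleq\mathbb E\|A-\mathbb E[A|B]\|^2$; its square root is a seminorm in $A$. The abbreviation w.h.p. means with probability tending to one. We write $A\le B+o_P(n)$ if $A\le B+\delta n$ w.h.p. for every $\delta>0$. The rate-distortion function of a source law $Q$ is $R_\Delta(Q)$. Variables named $Z$, with or without subscripts, are independent standard Gaussian vectors.

## II. Csiszár's Exponents for the Gaussian System

This section collects the known exponents and two standard inequalities. The source reliability function [9] is
$$e(R)\triangleq\psi\big(\max\{1,\Delta e^{2R}\}\big).$$
Its dual, the guessing exponent of [10], is
$$E_s(\rho)\triangleq\max_{z>0}\Big\{\frac\rho2\log^+\frac z\Delta-\psi(z)\Big\}=\frac\rho2\log\frac{1+\rho}{\Delta}-\psi(1+\rho).\tag{1}$$

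Let $J(\alpha,\omega)\triangleq\frac12(1-\alpha)^2P+\psi(\omega)$. This is the divergence per symbol of the channel $Y=\alpha X+\sqrt\omega Z$ from the true channel, at input power $P$. The sphere-packing and expurgated exponents of the channel [8] are
$$E_{\rm sp}(R)\triangleq\min\Big\{J(\alpha,\omega):\ \alpha\ge0,\ \omega>0,\ \tfrac12\log\big(1+\tfrac{\alpha^2P}{\omega}\big)\le R\Big\},$$
$$E_{\rm ex}(R)\triangleq\min_{0\le q\le\sqrt{1-e^{-2R}}}\Big\{\tfrac P4(1-q)-\tfrac12\log(1-q^2)-R\Big\}.$$
The corresponding source-channel expressions are
$$E_J^{\rm sp}(t)\triangleq\min_{R\ge0}\big[te(R/t)+E_{\rm sp}(R)\big],\qquad E_J^{\rm ex}(t)\triangleq\min_{R\ge0}\big[te(R/t)+E_{\rm ex}(R)\big].$$
The second is the most optimistic form of the exponents in [2], [4], since it credits each class with the full expurgated exponent.

We need a parametric form of $E_{\rm sp}$. For $0<R<\frac12\log(1+P)$ the constraint is active, so $\alpha=\sqrt{\gamma\omega/P}$ with $\gamma=e^{2R}-1$. The objective is then strictly convex in $\sqrt\omega$, and its minimizer $(a,w)$ satisfies $(1+\gamma)w=1+aP$. Differentiating in $\gamma$ gives the slope $E_{\rm sp}'(R)=-\rho$, where
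$$w=1+a(1-a)P,\qquad\gamma=\frac{a^2P}{w},\qquad\rho=\frac{(1-a)(1+aP)}{a}.\tag{2}$$
As $a$ increases over $(0,1)$, $\gamma$ increases from $0$ to $P$ and $\rho$ decreases from $\infty$ to $0$. Thus $E_{\rm sp}$ is convex. From (2),
$$w=(1+\rho)a,\qquad1-a=\frac{\rho}{(1+\rho)(1+\gamma)}.\tag{3}$$

The minimum defining $E^\star\triangleq E_J^{\rm sp}(t)$ is attained where the two slopes cancel. From now on, $a,w,\gamma,\rho^\star$ denote the parameters (2) at that point, and $\nu\triangleq1+\rho^\star$. The minimizing rate and the minimum are
$$R^\star=\tfrac12\log(1+\gamma)=\tfrac t2\log\tfrac\nu\Delta,\qquad E^\star=t\psi(\nu)+J(a,w).\tag{4}$$
The system is *below the critical rate* if $\rho^\star>1$, or equivalently if
$$t\log\frac2\Delta<\log\frac{2+P+\sqrt{4+P^2}}{4}.\tag{5}$$
It is known that $E_J(t)\le E^\star$, with equality when $\rho^\star\le1$ [6].

Our converses use the following standard facts. Here $\mathbb Q$ is an auxiliary law under which $V$ has $k$ independent components of law $Q$. Either $Q=\mathcal N(0,z)$ with $z\ge\Delta$, or $Q$ is a law on a finite alphabet as in Section IV.

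**Lemma 1.**

*(a) If the law of $(V,Y)$ under $\mathbb Q$ has density $\Lambda$ with respect to the true law, then for every $\theta$,*
$$\mathbb Q[g\text{ fails},\ \log\Lambda\le\theta]\le e^{\theta}p_e.$$

*(b) Let $O$ be an observation with conditional density $q(o|v)$, let $\mu$ be a positive probability density, and let $\hat V$ be a function of $O$. For fixed $\theta<R_\Delta(Q)$, as $k\to\infty$,*
$$\mathbb Q\Big[\hat V\text{ is within distortion }k\Delta\text{ of }V,\ \ \log\frac{q(O|V)}{\mu(O)}\le k\theta\Big]\to0.$$

## III. Main Results

We first give the code for $t=1$, and then show that no other transmission rate admits such a code. The proofs are in Section V.

### A. Matched Bandwidth

Let $n=k+1$ and $r\triangleq\sqrt{\nu-\Delta}$, with $\nu$ computed at $t=1$. For a source vector $v$ put $u=v/\sqrt k$, and write the channel output as $y=(y',y_n)\in\mathbb R^k\times\mathbb R$. The encoder and decoder are
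$$x(v)=\sqrt{nP}\,\frac{b(u)}{\|b(u)\|},\quad b(u)\triangleq\big(2ru,\ \nu-\|u\|^2\big),\qquad g(y)=\sqrt k\,r\,\frac{y'}{\|y\|+y_n}.\tag{6}$$

**Theorem 1.** *For every $P>0$ and $1/(1+P)<\Delta<1$, the codes (6) achieve $E_J^{\rm sp}(1)$. Hence $E_J(1)=E_J^{\rm sp}(1)$.*

The decoder is a stereographic projection, which classically sends spherical caps to balls. The outputs that are acceptable for a given $v$ therefore form a circular cone, and the encoder transmits its axis. No union bound over competing codewords is needed.

**Remark 1.** The closest earlier idea is the use of uncoded transmission in [7]. Here a linear encoder violates the power constraint. Normalizing $V$ meets the constraint but discards $\|V\|$, which is the Gaussian analogue of the class label in [4]. In (6), the label is carried by the last coordinate. That coordinate vanishes on the dominant class $\|u\|^2=\nu$, and nearby classes spend only a second-order amount of energy on it.

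The next corollary compares Theorem 1 with the exponents of class-based digital coding. Let $E(R)$ be the true reliability function of the channel.

**Corollary 1.** *Fix $\Delta\in(0,1)$ and let $P\to\infty$. Then $E_J(1)=(1+o(1))\sqrt{P\Delta}$, whereas*
$$E_J^{\rm ex}(1)\le\big(\tfrac12+o(1)\big)\sqrt{P\Delta},\qquad\inf_R\,[e(R)+E(R)]\le\big(\tfrac1{\sqrt2}+o(1)\big)\sqrt{P\Delta}.$$

Thus upper bounds on $E(R)$ do not automatically give upper bounds on $E_J(t)$. The reason is that confusing two codewords need not cause excess distortion.

### B. Mismatched Bandwidth

In all converse arguments we assume $\|X\|^2=nP$. This can be arranged by appending one coordinate that the decoder ignores.

The first lemma concerns a code that attains $E^\star$ below the critical rate. It shows that such a code must still reproduce the source at a signal-to-noise ratio (SNR) just under $\gamma$, where the codeword cannot be estimated better than linearly.

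**Lemma 2.** *Suppose that $\rho^\star>1$ and that a sequence of codes with $k/n\to t$ achieves $E^\star$. Feed the encoders with $V\sim\mathcal N(0,\nu I_k)$. Then there is a sequence $\gamma_n\to\gamma$ such that $Y_0=\sqrt{\gamma_n/P}\,X+Z$ satisfies*
$$\operatorname{mmse}(V|Y_0)\le k\Delta+o(n),\qquad\operatorname{mmse}(X|Y_0)\ge\frac{nP}{1+\gamma}-o(n).$$

The second lemma shows that these two properties force the bandwidths to match.

**Lemma 3.** *Let $k/n\to t\in(0,\infty)$ and $\gamma_n\to\gamma\in(0,\infty)$. Let $V\sim\mathcal N(0,I_k)$, let $X$ be a function of $V$ with $\|X\|^2=n$, and let $Y=(\sqrt{\gamma_n}X+Z)/\sqrt{1+\gamma_n}$. If*
$$\operatorname{mmse}(V|Y)\le k(1+\gamma)^{-1/t}+o(n),\qquad\operatorname{mmse}(X|Y)\ge\frac n{1+\gamma}-o(n),$$
*then $t=1$.*

By (4), $\Delta/\nu=(1+\gamma)^{-1/t}$. After rescaling, the conclusion of Lemma 2 is therefore the hypothesis of Lemma 3. This proves the following theorem.

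**Theorem 2.** *If $t\ne1$ and (5) holds, then $E_J(t)<E_J^{\rm sp}(t)$.*

Combining Theorems 1 and 2 with [6] gives the exact range in which the sphere-packing bound is tight.

**Corollary 2.** *Let $0<\Delta<1$ and $t\log(1/\Delta)<\log(1+P)$. Then $E_J(t)=E_J^{\rm sp}(t)$ if and only if $\rho^\star\le1$ or $t=1$.*

**Remark 2.** The proof of Lemma 2 follows a sphere-packing event by a two-codeword event, as does the straight-line bound [11]. Kochman, Ordentlich and Polyanskiy [12] also derived a point-to-point converse from the behaviour of one code at two noise levels, building on the broadcast bound of [13]. That bound is trivial under bandwidth compression [14], so Lemma 3 is proved by a different method.

## IV. Unlimited Bandwidth

Now let $n$ be arbitrary and require only $\|X\|^2\le k\mathcal E$. Let $E_\infty(\mathcal E)$ be the supremum of all $E$ for which some sequence of codes has $p_e\le e^{-kE+o(k)}$.

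**Theorem 3.** *For the Gaussian source, every $0<\Delta<1$ and every $\mathcal E>0$,*
$$E_\infty(\mathcal E)=\max_{0\le\rho\le1}\Big\{\frac{\rho}{1+\rho}\,\frac{\mathcal E}2-E_s(\rho)\Big\}.\tag{7}$$
*In particular, if $\mathcal E\ge4\log(2/\Delta)$, then*
$$E_\infty(\mathcal E)=\frac{\mathcal E}4-\frac12\log\frac4{e\Delta}.\tag{8}$$

With $P=t\mathcal E$ and $t\to0$, we have $E_{\rm ex}(tR)/t\to\mathcal E/4-R$, and (5) becomes $\mathcal E>4\log(2/\Delta)$. The value (8) is $\min_R[e(R)+\mathcal E/4-R]$. So the expurgated exponent, which here coincides with the random-coding exponent, is optimal throughout the low-rate regime.

The proof also applies to a memoryless source $P_V$ on a finite alphabet. Let $d\ge0$ be a finite additive distortion measure with a finite reproduction alphabet and $\min_{\hat v}d(v,\hat v)=0$ for all $v$, and let $\Delta\ge0$. Define
$$E_s(\rho)\triangleq\max_Q\{\rho R_\Delta(Q)-D(Q\|P_V)\},\qquad\Delta_2(Q)\triangleq\mathbb E\Big[\min_{\hat v}\frac{d(V_1,\hat v)+d(V_1',\hat v)}2\Big],$$
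where $V_1,V_1'$ are independent with law $Q$.

**Theorem 4.** *Let $Q$ attain the maximum in $E_s(1)$. If $\Delta<\Delta_2(Q)$ and $\mathcal E\ge8R_\Delta(Q)$, then $E_\infty(\mathcal E)=\mathcal E/4-E_s(1)$.*

For equiprobable bits under Hamming distortion, the first condition reads $\Delta<1/4$. For the Gaussian source, $Q=\mathcal N(0,2)$ and $\Delta_2(Q)=1$, so it holds for every $\Delta<1$.

Two questions remain open. Theorem 2 does not give the value of $E_J(t)$. We also do not know whether the exponent of Theorem 1 can be attained with exactly $n=k$.

## V. Proofs

### A. Proof of Lemma 1 and of the Sphere-Packing Bound

Part (a) follows by integrating $\Lambda\le e^\theta$ over the event under the true law.

For part (b), there are typical sets $\mathcal T_k$ with $Q^k(\mathcal T_k)\to1$ that meet every distortion ball in a set of probability at most $e^{-kR_\Delta(Q)+o(k)}$. In the Gaussian case, the density on $\mathcal T_k$ is $(2\pi ez)^{-k/2}e^{o(k)}$ and a ball has volume at most $(2\pi e\Delta)^{k/2}$. In the finite case, the bound follows by counting joint types and using the continuity of $R_\Delta$ [15]. Replacing $q(o|v)$ by $e^{k\theta}\mu(o)$ bounds the probability in (b) by
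$$Q^k(\mathcal T_k^c)+e^{k\theta-kR_\Delta(Q)+o(k)}\to0.\qquad\blacksquare$$

We also record the proof of $E_J(t)\le E^\star$, since its notation is used later. For $0<\alpha\le1$, let $\mathbb Q_\alpha$ be the law under which $V\sim\mathcal N(0,\nu I_k)$ and $Y=\alpha X+\sqrt wZ$. Let $p_\alpha(y|v)$ be its conditional density. Put $\gamma_\alpha=\alpha^2P/w$, and let $\mu_\alpha$ be the density of $\mathcal N(0,w(1+\gamma_\alpha)I_n)$. By the law of large numbers, under $\mathbb Q_\alpha$,
$$\log\Lambda=n[t\psi(\nu)+J(\alpha,w)]+o_P(n),\tag{9}$$
$$\log\frac{p_\alpha(Y|V)}{\mu_\alpha(Y)}=\frac n2\log(1+\gamma_\alpha)+o_P(n).\tag{10}$$
If $\alpha<a$, then (4), (10) and Lemma 1(b) show that $g$ fails w.h.p. Lemma 1(a) gives $E_J(t)\le t\psi(\nu)+J(\alpha,w)$. Now let $\alpha\uparrow a$.

### B. Proof of Theorem 1

Put $z=\|u\|^2$ and $\hat u=g(y)/\sqrt k$. Almost surely $\|y\|+y_n>0$, and
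$$\|\hat u\|^2=r^2\,\frac{\|y\|-y_n}{\|y\|+y_n}.$$
Multiply the inequality $\|u-\hat u\|^2\le\Delta$ by $\|y\|+y_n$ and use $r^2+\Delta=\nu$. The inequality becomes
$$\langle b(u),y\rangle\ge(z+\nu-2\Delta)\|y\|.$$
Moreover,
$$\|b(u)\|^2=N(z)\triangleq(z+\nu)^2-4\Delta z=(z+\nu-2\Delta)^2+4r^2\Delta.$$
Let $\Theta$ be the angle between $X$ and $Y$. The decoder thus fails exactly when
$$\cot\Theta<c(z)\triangleq\frac{z+\nu-2\Delta}{2r\sqrt\Delta}.$$

Split the noise into its component $Z_\parallel$ along $X$ and its orthogonal part $Z_\perp$. Then $\cot\Theta=\alpha\sqrt{P/\omega}$, where $\alpha=1+Z_\parallel/\sqrt{nP}$ and $\omega=\|Z_\perp\|^2/n$. The variables $z,\alpha,\omega$ are independent. By Cramér's theorem they satisfy a large deviation principle with speed $n$ and rate function $\psi(z)+J(\alpha,\omega)$.

The failure event lies in the closed set $\{\alpha\sqrt P\le|c(z)|\sqrt\omega\}$. Replacing a negative $\alpha$ by $0$ stays in this set and lowers the rate function. Hence
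$$\liminf_{n\to\infty}-\frac1n\log p_e\ge\inf_{z>0}\big[\psi(z)+E_{\rm sp}(R_z)\big],$$
where
$$R_z\triangleq\frac12\log\big(1+c(z)^2\big)=\frac12\log\frac{N(z)}{4r^2\Delta}.$$

We have $R_\nu=\frac12\log(\nu/\Delta)=R^\star$. By convexity, $E_{\rm sp}(R_z)\ge E_{\rm sp}(R^\star)-\rho^\star(R_z-R^\star)$. It therefore suffices to show that $\chi(z)\triangleq\psi(z)-\rho^\star R_z$ is minimized at $z=\nu$. Using $\rho^\star=\nu-1$,
$$\begin{aligned}2zN(z)\chi'(z)&=(z-1)N(z)-2(\nu-1)z(z+\nu-2\Delta)\\&=(z-\nu)\big[(z+\nu)(z+1)-4\Delta z\big].\end{aligned}$$
Since $\nu\ge1$ and $\Delta<1$, the bracket is at least $(z+1)^2-4\Delta z>0$. So $\chi$ decreases up to $\nu$ and increases afterwards. $\blacksquare$

### C. Proof of Corollary 1

At $t=1$, equations (2)–(4) give $\nu=1/a+(1-a)P$ and $\nu^2=\Delta(1/a+P)$. Since $1/a\le\nu$, the second identity gives $\nu\sim\sqrt{P\Delta}$. Since $(1-a)P\le\nu$, we obtain $a\to1$, $(1-a)^2P=O(1)$ and $w=a\nu\sim\nu$. Hence $E^\star=\psi(\nu)+\psi(w)+O(1)\sim\sqrt{P\Delta}$.

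For $R=\frac12\log(z/\Delta)$ with $z\ge1$, we have $e(R)\le z/2$ and $E_{\rm ex}(R)\le\frac P4\big(1-\sqrt{1-\Delta/z}\big)$. Taking $z=\frac12\sqrt{P\Delta}$ gives the first bound.

By Rankin's bound [16], for $R>0$, any $e^{nR+o(n)}$ points on the sphere of radius $\sqrt{nP}$ include two at squared distance at most $2nPe^{-2R}+o(n)$. Apply this to the better half of a channel code. The error probability between those two codewords gives $E(R)\le\frac P4e^{-2R}$. Taking $z=\sqrt{P\Delta/2}$ gives the second bound. $\blacksquare$

### D. Proof of Lemma 2

Let $Q^k$ denote the density of $\mathcal N(0,\nu I_k)$. For $\alpha\in(a,1]$ we have $J(\alpha,w)<J(a,w)$. By (9) and Lemma 1(a),
$$g\text{ succeeds w.h.p. under }\mathbb Q_\alpha\text{ for each }\alpha\in(a,1].\tag{11}$$

Fix a small $\epsilon>0$ and put $a_0=a-\epsilon^2$, so that $0<a_0<a<a_0+\epsilon\le1$. Write $p_0,\mu_0,\gamma_0$ for $p_{a_0},\mu_{a_0},\gamma_{a_0}$. Draw $(V,Y_0)$ from $\mathbb Q_{a_0}$. Given $Y_0$, draw a conditionally independent copy $V'$ of $V$, with codeword $X'$. All densities in this experiment are denoted by $q$.

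*Step 1: the overlap of the two codewords.* Let $\beta=a_0P/(a_0^2P+w)$ and $\sigma^2=P/(1+\gamma_0)$. Put $\xi=X-\beta Y_0$ and $\xi'=X'-\beta Y_0$. By the law of large numbers, $\|\xi\|^2=n\sigma^2+o_P(n)$ and $\langle\xi,Y_0\rangle=o_P(n)$, and likewise for $\xi'$. We claim that
$$\langle\xi,\xi'\rangle=o_P(n).\tag{12}$$

Fix $\kappa$ with $0<|\kappa|<1$. Choose $\alpha\in(a,1]$ so close to $a$ that
$$\gamma_\alpha-\kappa^2(\gamma_\alpha-\gamma_0)<\gamma.\tag{13}$$
Let $Y_1=\sqrt sX+Z_1$, where $sP=\gamma_\alpha-\gamma_0$. A linear combination of $Y_0$ and $Y_1$ has conditional law $p_\alpha$ given $V$. By (11), $V$ can be reproduced w.h.p. from $O=(Y_0,V',Y_1)$.

Define a reference law for $O$ as follows. Draw $Y_0$ from $\mu_0$, then $V'$ from $q(v'|Y_0)$, and then
$$Y_1\sim\mathcal N\big(\sqrt s(\beta Y_0+\kappa\xi'),\ \tau I_n\big),\qquad\tau=1+s\sigma^2(1-\kappa^2).$$
The log-ratio in Lemma 1(b) equals
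$$\log\frac{p_0(Y_0|V)}{\mu_0(Y_0)}+\frac n2\log\tau-\frac{\|Z_1\|^2}2+\frac{\|\sqrt s(\xi-\kappa\xi')+Z_1\|^2}{2\tau}.$$
On the event $\{\kappa\langle\xi,\xi'\rangle\ge n\kappa^2\sigma^2\}$, we have $\|\xi-\kappa\xi'\|^2\le n\sigma^2(1-\kappa^2)+o_P(n)$. On that event the log-ratio is therefore at most
$$\frac n2\log\big[(1+\gamma_0)\tau\big]+o_P(n)=\frac n2\log\big[1+\gamma_\alpha-\kappa^2(\gamma_\alpha-\gamma_0)\big]+o_P(n).$$
By (4), (13) and Lemma 1(b), the event has vanishing probability. Since $\kappa$ may be arbitrarily small and of either sign, (12) follows. Consequently,
$$\langle X,X'\rangle=\frac{nP\gamma_0}{1+\gamma_0}+o_P(n).\tag{14}$$

*Step 2: an output that must be decoded correctly for both sources.* Define
$$Y=Y_0+\epsilon(X+X').$$
For fixed $(v,v')$ this is a translation of $Y_0$, so
$$q(V,V',Y)=Q^k(V)\,p_0(Y_0|V)\,q(V'|Y_0).\tag{15}$$
Let $P_V^k$ and $W^n$ be the true source and channel densities. Dividing (15) by $q(V'|V,Y)$ shows that the density of $(V,Y)$ with respect to the true law satisfies
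$$\log\Lambda=\log\frac{Q^k(V)}{P_V^k(V)}+\log\frac{p_0(Y_0|V)}{W^n(Y|X)}+\log\frac{q(V'|Y_0)}{Q^k(V')}-\log\frac{q(V'|V,Y)}{Q^k(V')}.\tag{16}$$
The first term is $nt\psi(\nu)+o_P(n)$.

The third term equals $\log[p_0(Y_0|V')/q(Y_0)]$. Markov's inequality gives $\log[\mu_0(Y_0)/q(Y_0)]\le o_P(n)$. Together with (10), this yields
$$\log\frac{q(V'|Y_0)}{Q^k(V')}\le nR^\star+o_P(n).\tag{17}$$

For the fourth term, note that $(V',Y-\epsilon X)=(V',Y_0+\epsilon X')$ has law $\mathbb Q_{a_0+\epsilon}$. By (11), $V'$ can be reproduced w.h.p. from $(V,Y)$. Lemma 1(b), with $\mu$ the marginal density of $(V,Y)$, gives
$$\log\frac{q(V'|V,Y)}{Q^k(V')}\ge nR^\star-o_P(n).$$
So the last two terms of (16) together contribute at most $o_P(n)$.

The second term is $\frac12\|Y-X\|^2-\frac n2(1+\log w)+o_P(n)$. Expand the square, using (14) and $\|X+X'\|^2\le4nP$. The term is at most
$$n\Big[J(a_0,w)+\epsilon P\Big(2a_0-1-\frac{\gamma_0}{1+\gamma_0}\Big)+2\epsilon^2P\Big]+o_P(n).$$
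By (3),
$$2a-1-\frac\gamma{1+\gamma}=\frac1{1+\gamma}-2(1-a)=-\frac{\rho^\star-1}{(1+\rho^\star)(1+\gamma)}.$$
Since $a_0=a-\epsilon^2$, we conclude that
$$\log\Lambda\le n\Big[E^\star-\frac{\epsilon P(\rho^\star-1)}{(1+\rho^\star)(1+\gamma)}+O(\epsilon^2)\Big]+o_P(n).$$
Because $\rho^\star>1$, the bracket is smaller than $E^\star$ for all small $\epsilon$. By Lemma 1(a) and the symmetry between $V$ and $V'$, w.h.p.
$$\|V-g(Y)\|^2\le k\Delta\quad\text{and}\quad\|V'-g(Y)\|^2\le k\Delta.\tag{18}$$

*Step 3: the distance between the two sources.* Since $w\ge1$ and $a_0+\epsilon\le1$,
$$\log\frac{\mu_0(Y_0)}{\mu_0(Y)}=\frac{\|Y\|^2-\|Y_0\|^2}{2w(1+\gamma_0)}\le2\epsilon Pn+o_P(n).$$
Also $Q^k(V)Q^k(V')=(2\pi e\nu)^{-k}e^{o_P(n)}$ and $e^{2nR^\star}=(\nu/\Delta)^ke^{o(n)}$. Inserting these, (10) and (17) into (15), we find that w.h.p.
$$q(V,V',Y)\le\mu_0(Y)\,(2\pi e\Delta)^{-k}e^{3\epsilon Pn}.\tag{19}$$

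Let $\delta=\sqrt{8\epsilon P/t}$, which is less than $1$ for small $\epsilon$. For fixed $y$, let $\mathcal S_y$ be the set of pairs $(v,v')$ that satisfy (18) and $\|v-v'\|^2\ge2k\Delta(1+\delta)$. Use the orthogonal coordinates
$$f_\pm=\frac{(v-g(y))\pm(v'-g(y))}{\sqrt2}.$$
On $\mathcal S_y$ we have $\|f_+\|^2+\|f_-\|^2\le2k\Delta$ and $\|f_-\|^2\ge k\Delta(1+\delta)$. Hence
$$\frac{\|f_+\|^2}{\Delta(1-\delta)}+\frac{\|f_-\|^2}{\Delta(1+\delta)}\le2k.$$
This ellipsoid in $\mathbb R^{2k}$ has volume at most $(2\pi e\Delta)^k(1-\delta^2)^{k/2}$. By (19), the probability that $(V,V')\in\mathcal S_Y$ is at most $e^{3\epsilon Pn-k\delta^2/2}+o(1)$, which vanishes. With (18), this shows that $\|V-V'\|^2\le2k\Delta(1+\delta)$ w.h.p.

*Step 4: expectations.* The variables $\|V-V'\|^2/n$ and $\langle\xi,\xi'\rangle/n$ have bounded second moments, so they are uniformly integrable. Step 3 and (12) give
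$$\operatorname{mmse}(V|Y_0)=\tfrac12\mathbb E\|V-V'\|^2\le k\Delta(1+\delta)+o(n),$$
$$\operatorname{mmse}(X|Y_0)=\mathbb E\|\xi\|^2-\mathbb E\langle\xi,\xi'\rangle=\frac{nP}{1+\gamma_0}-o(n).$$
These hold for every small fixed $\epsilon$. Let $\epsilon$ tend to zero sufficiently slowly with $n$, and divide $Y_0$ by $\sqrt w$. $\blacksquare$

### E. Proof of Lemma 3

Put $\eta=(1+\gamma)^{1/t}$, $S=\sqrt\eta\,V$ and $G=\mathbb E[S|Y]$. We show that, given $o(n)$ nats of side information, $G$ is close to an affine function of $Y$ that multiplies lengths by $\sqrt\gamma$. The rank of this map will give $t\ge1$, and the energy of $G$ will give $t\le1$.

*Step 1: near-Gaussianity.* By hypothesis $\mathbb E\|S-G\|^2\le k+o(n)$, and $\mathbb E\|Y\|^2=n$. The Gaussian maximum-entropy bound gives
$$\frac k2\log\eta-o(n)\le h(S)-h(S|Y)=h(Y)-h(Y|S)\le\frac n2\log(1+\gamma_n).$$
The two ends agree up to $o(n)$. It follows that
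$$h(Y)=\frac n2\log2\pi e+o(n),\qquad h(S|Y)=\frac k2\log2\pi e+o(n),\tag{20}$$
and that $\mathbb E\|S-G\|^2=k+o(n)$. Therefore
$$\mathbb E\|G\|^2=k(\eta-1)+o(n),\qquad\mathbb E\,D\big(P_{S|Y}\,\|\,\mathcal N(G,I_k)\big)=o(n).\tag{21}$$

We next replace $S$ by $T=G+Z_2$, following [17]. Let $O$ be generated from $Y$ independently of $(S,T)$, and let $p(\cdot|O)$ be the conditional density of $T$. By (21) and data processing,
$$h(S|O)=-\mathbb E\log p(S|O)-o(n).$$
Talagrand's inequality [18] bounds the squared quadratic Wasserstein distance to $\mathcal N(G,I_k)$ by twice the divergence. So $S$ and $T$ can be coupled given $Y$ with $\mathbb E\|S-T\|^2=o(n)$. By [17, Prop. 2],
$$\|\nabla\log p(x|O)\|\le3\|x\|+4\,\mathbb E\big[\|G\|\,\big|\,O\big].$$
The Cauchy–Schwarz inequality now gives $\mathbb E\log p(S|O)=\mathbb E\log p(T|O)+o(n)$. Hence $h(S|O)=h(T|O)+o(n)$, and by (20),
$$I(Y;S|O)=I(Y;T|O)+o(n).\tag{22}$$
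The same argument in $\mathbb R^{2k}$ applies to pairs $(S,S')$ and $(T,T')$ of copies that are conditionally independent given $Y$.

*Step 2: an interpolation.* For $0\le\ell\le2$, define
$$\phi(\ell)\triangleq I\big(Y;\ \sqrt{(2-\ell)\gamma}\,Y+Z_1,\ \sqrt\ell\,G+Z_2\big),\qquad\phi^\star\triangleq\frac n2\log(1+2\gamma).$$
We claim that
$$\phi(0)\ge\phi^\star-o(n),\qquad\phi(1)\le\phi^\star+o(n),\qquad\phi(2)\ge\phi^\star-o(n).\tag{23}$$

At $\ell=0$, a linear estimate of $Y$ has mean squared error $n/(1+2\gamma)$. The first inequality follows from (20) and the maximum-entropy bound.

At $\ell=1$, use (22) and the fact that $Y$ given $S$ is Gaussian with covariance $I_n/(1+\gamma_n)$:
$$\begin{aligned}\phi(1)&=I(Y;S)+I(Y;\sqrt\gamma Y+Z_1|S)+o(n)\\&\le\frac n2\log(1+\gamma)+\frac n2\log\Big(1+\frac\gamma{1+\gamma}\Big)+o(n)=\phi^\star+o(n).\end{aligned}$$

At $\ell=2$, we have $\phi(2)=I(Y;T,T')=I(Y;S,S')+o(n)$. Let $X'$ be the codeword associated with $S'$, and let $c=\sqrt{\gamma_n/(1+\gamma_n)}$. Put $\xi=X-cY$ and $\xi'=X'-cY$. Then $\mathbb E\langle\xi,Y\rangle=0$ and $\mathbb E\|\xi\|^2=n(1-c^2)$. By hypothesis,
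$$\mathbb E\langle\xi,\xi'\rangle=\mathbb E\|\xi\|^2-\operatorname{mmse}(X|Y)=o(n).$$
Therefore
$$\mathbb E\Big\|Y-\frac{c(X+X')}{1+c^2}\Big\|^2=n\,\frac{1-c^2}{1+c^2}+o(n)=\frac n{1+2\gamma}+o(n),$$
and the third inequality follows in the same way as the first.

*Step 3: local linearity.* For a vector observed in standard Gaussian noise with coordinate SNRs $s_i$, the Hessian of the mutual information is
$$\frac{\partial^2I}{\partial s_i\,\partial s_j}=-\frac12\,\mathbb E\,\Sigma_{ij}^2,$$
where $\Sigma$ is the posterior covariance [19]. Apply this to $(Y,G)$, which has finite moments of all orders. Let $A$ consist of the first $n$ rows of $\Sigma^{1/2}$ and $B$ of the last $k$ rows. For $0<\ell<2$,
$$\phi''(\ell)=-\tfrac12\mathbb E\big[\gamma^2\|AA^T\|^2-2\gamma\|BA^T\|^2+\|BB^T\|^2\big]=-\tfrac12\mathbb E\|\gamma A^TA-B^TB\|^2.$$
Thus $\phi$ is concave, and (23) gives
$$\int_0^2\min\{\ell,2-\ell\}\,|\phi''(\ell)|\,d\ell=2\phi(1)-\phi(0)-\phi(2)\le\delta_nn$$
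for some positive $\delta_n\to0$. Hence there is $\ell_n\in(0,\delta_n^{1/4})$ with $|\phi''(\ell_n)|\le2\delta_n^{1/2}n$. A similar selection of a weak side channel is used in [20]. Fix this $\ell_n$ and write
$$\lambda=(2-\ell_n)\gamma,\qquad U=\sqrt\lambda\,Y+Z_1,\qquad K=\sqrt{\ell_n}\,G+Z_2.$$
Note that $I(Y;K)\le\frac12\ell_n\mathbb E\|G\|^2=o(n)$.

Take polar decompositions $A=O_A|A|$ and $B=O_B|B|$, where $|A|=(A^TA)^{1/2}$. The Powers–Størmer inequality [21] states that, for positive semidefinite $M_1,M_2$, the quantity $\|M_1^{1/2}-M_2^{1/2}\|^2$ is at most the trace norm of $M_1-M_2$. Therefore
$$\mathbb E\big\|\,|B|-\sqrt\gamma\,|A|\,\big\|^2\le\sqrt{n+k}\ \mathbb E\|\gamma A^TA-B^TB\|=o(n).$$
Set $L=\sqrt\gamma\,O_BO_A^T$. This $k\times n$ matrix is a function of $(U,K)$, and $\|L\|_{\rm op}\le\sqrt\gamma$. Since $B-LA=O_B(|B|-\sqrt\gamma|A|)$, we obtain
$$\operatorname{mmse}(G-LY|U,K)=o(n),\qquad\operatorname{mmse}(G|U,K)=\gamma\operatorname{mmse}(Y|U,K)+o(n).\tag{24}$$

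*Step 4: two facts about side information.* Call $K'$ *negligible* if $I(Y;K')=o(n)$ and $(Y,K')$ is independent of $Z_1$.

**Fact 1.** Let $K'$ be negligible. Let $O$ consist of $K'$ and $m\in\{0,1,2\}$ observations of $\sqrt\lambda Y$ in independent standard Gaussian noise. If a matrix $M$ is a function of $O$ and $\|M\|_{\rm op}$ is uniformly bounded, then
$$\operatorname{mmse}(MY|O)=\frac{\mathbb E\|M\|^2}{1+m\lambda}+o(n).$$

To prove this, note that $I(Y;O)\le\frac n2\log(1+m\lambda)+o(n)$. By (20),
$$h(Y|O)\ge\frac n2\log\frac{2\pi e}{1+m\lambda}-o(n).$$
Linear estimation gives $\operatorname{mmse}(Y|O)\le n/(1+m\lambda)$. By the maximum-entropy bound, the eigenvalues $\zeta_i$ of $(1+m\lambda)\operatorname{Cov}(Y|O)$ thus satisfy $\mathbb E\sum_i\psi(\zeta_i)=o(n)$. For each $\delta>0$ there is a constant $C_\delta$ with $|\zeta-1|\le\delta+C_\delta\psi(\zeta)$ for all $\zeta>0$. Hence $\mathbb E\sum_i|\zeta_i-1|=o(n)$. Fact 1 follows because $\operatorname{mmse}(MY|O)=\mathbb E\operatorname{tr}\big(M\operatorname{Cov}(Y|O)M^T\big)$.

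**Fact 2.** Let $K'$ be negligible. Let $F$ be a vector- or matrix-valued function of $(Y,K')$ with $\operatorname{mmse}(F|U,K')=o(n)$. Then some negligible $K''$ that includes $K'$ satisfies $\operatorname{mmse}(F|K'')=o(n)$.

To prove this, start from $Y^{(0)}=Y$. Form $U^{(j)}=\sqrt\lambda Y^{(j)}+Z^{(j)}$ with fresh noise, and draw $Y^{(j+1)}$ from the posterior of $Y$ given $U=U^{(j)}$ and $K'$. Each $(Y^{(j)},K')$ has the law of $(Y,K')$. Consecutive terms are conditionally independent and identically distributed given $(U^{(j)},K')$. By the triangle inequality,
$$\mathbb E\|F(Y^{(j)},K')-F(Y,K')\|^2\le2j^2\operatorname{mmse}(F|U,K').\tag{25}$$

For $j\ge1$, let $i_j=\frac1nI(Y;Y^{(j)}|K')$, which is finite. By data processing,
$$ni_{j+1}\le h(U^{(j)}|K')-h(U^{(j)}|Y,K').$$
The first entropy is at most $\frac n2\log[2\pi e(1+\lambda)]$. By (20), $h(Y^{(j)}|Y,K')=\frac n2\log2\pi e-ni_j-o(n)$, uniformly in $j$. The conditional entropy power inequality bounds the second entropy below by $\frac n2\log[2\pi e(1+\lambda e^{-2i_j-o(1)})]$. Hence, uniformly in $j$,
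$$1-e^{-2i_{j+1}}\le\frac\lambda{1+\lambda}\big(1-e^{-2i_j}\big)+o(1).$$
Since $\lambda\le2\gamma$, it follows that $i_{j_n}\to0$ whenever $j_n\to\infty$. Let $j_n$ grow so slowly that (25) is $o(n)$, and take $K''=(K',Y^{(j_n)})$. This proves Fact 2.

*Step 5: the inequality $t\ge1$.* Apply Fact 1 with $O=(U,K)$, first to $M=L$ and then to $M=I_n$. Together with (24), this gives
$$\mathbb E\|L\|^2=\gamma n+o(n).\tag{26}$$
The rank of $L$ is at most $k$, so $\|L\|^2\le\gamma k$. Hence $t\ge1$.

*Step 6: the inequality $t\le1$.* Let $U'$ be a second observation of $\sqrt\lambda Y$ with fresh noise, and let $L'=L(U',K)$. By (24), both $G-LY$ and $G-L'Y$ have mmse $o(n)$ given $(U,U',K)$. So does their difference, and Fact 1 gives $\mathbb E\|L-L'\|^2=o(n)$.

Let $\bar L=\mathbb E[L|Y,K]$. Then $\mathbb E\|L-\bar L\|^2=\frac12\mathbb E\|L-L'\|^2=o(n)$. In particular, $\operatorname{mmse}(\bar L|U,K)=o(n)$. By Fact 2 there is a negligible $K_1$, including $K$, such that $L_1=\mathbb E[\bar L|K_1]$ satisfies
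$$\mathbb E\|L-L_1\|^2=o(n),\qquad\|L_1\|_{\rm op}\le\sqrt\gamma.\tag{27}$$

Now $H=G-L_1Y$ is a function of $(Y,K_1)$, and $H=(G-LY)+(L-L_1)Y$. By (24), (27) and Fact 1, $\operatorname{mmse}(H|U,K_1)=o(n)$. A second use of Fact 2 gives a negligible $K_2$, including $K_1$, with $\operatorname{mmse}(H|K_2)=o(n)$. By Fact 1 with $m=0$, (26) and (27),
$$\mathbb E\|G\|^2\ge\operatorname{mmse}(G|K_2)=\operatorname{mmse}(L_1Y|K_2)+o(n)=\gamma n+o(n).$$
With (21), this gives $t(\eta-1)\ge\gamma=\eta^t-1$. Since $\eta>1$, Bernoulli's inequality rules out $t>1$. $\blacksquare$

### F. Proof of Theorems 3 and 4

*Achievability.* Partition the source sequences into classes. Suppose that class $i$ has probability $\pi_i$ and is covered by $N_i$ distortion balls. Assign each sequence to one ball of its class, and let $p_j$ be the probability of ball $j$. For $0\le\rho\le1$ and $s=1/(1+\rho)$, concavity gives
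$$\Big(\sum_jp_j^s\Big)^{1+\rho}\le\Big(\sum_i(N_i^\rho\pi_i)^s\Big)^{1+\rho}.\tag{28}$$

For a finite alphabet, use the type classes. By the type covering lemma [15], (28) is at most $e^{kE_s(\rho)+o(k)}$.

For the Gaussian source, split the range $\|v\|^2/k\le z_{\max}$ into intervals of length $\delta$. Count the remaining sequences as failures; for $z_{\max}>1$ they have probability at most $e^{-k\psi(z_{\max})}$. A ball of squared radius $kz$ can be covered by $\exp\{\frac k2\log^+(z/\Delta)+o(k)\}$ distortion balls [22]. By (1) and Cramér's theorem, (28) is at most $\exp\{k[E_s(\rho)+\delta/(2\Delta)]+o(k)\}$.

Send $j$ by orthogonal signals of energy $k\mathcal E$, and choose the index that maximizes $p_je^{\sqrt{k\mathcal E}\,Y_j}$. As in [23, Problem 5.16], the probability of a wrong index is at most
$$\sum_jp_j\,\mathbb E\Big[\Big(\sum_{j'\ne j}\Big(\frac{p_{j'}}{p_j}\Big)^se^{s\sqrt{k\mathcal E}(Z_{j'}-Z_j-\sqrt{k\mathcal E})}\Big)^\rho\Big]\le e^{-\frac\rho{1+\rho}\frac{k\mathcal E}2}\Big(\sum_jp_j^s\Big)^{1+\rho}.$$
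Here $Z_j$ is the $j$-th noise coordinate, and we used Jensen's inequality conditionally on $Z_j$. Letting $\delta\to0$ and $z_{\max}\to\infty$ in the Gaussian case proves both lower bounds on $E_\infty$.

*Converse.* Assume $\|X\|^2=k\mathcal E$, appending a coordinate if necessary. Let $V$ have independent components of law $Q$, and let $Y=\alpha X+Z$. Write $\varphi$ for the density of $Z$. Whatever the value of $n$,
$$\log\Lambda=k\Big[D(Q\|P_V)+\frac{(1-\alpha)^2\mathcal E}2\Big]+o_P(k),\qquad\log\frac{q(Y|V)}{\varphi(Y)}=\frac{k\alpha^2\mathcal E}2+o_P(k),\tag{29}$$
because $\langle X,Z\rangle$ has variance $k\mathcal E$.

First suppose that the maximum in (7) is attained at some $\rho<1$, and take $Q=\mathcal N(0,1+\rho)$. Since $E_s'(\rho)=R_\Delta(Q)$, we have $\mathcal E/(2(1+\rho)^2)\le R_\Delta(Q)$, with equality if $\rho>0$. For $0<\alpha<1/(1+\rho)$, (29) and Lemma 1(b) show that $g$ fails w.h.p. Applying Lemma 1(a) and letting $\alpha\uparrow1/(1+\rho)$ gives
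$$E_\infty(\mathcal E)\le\psi(1+\rho)+\frac{\rho^2\mathcal E}{2(1+\rho)^2}=\frac\rho{1+\rho}\,\frac{\mathcal E}2-E_s(\rho).$$

It remains to treat Theorem 4 and the case $\rho=1$ of Theorem 3, for which $Q=\mathcal N(0,2)$. In both, $R_\Delta(Q)\le\mathcal E/8$ and $\Delta<\Delta_2(Q)$. The claimed exponent is
$$E_1=D(Q\|P_V)+\frac{\mathcal E}4-R_\Delta(Q).$$
Suppose that a sequence of codes achieves some $E>E_1$. Draw $V$ and $V'$ independently from $Q^k$, with codewords $X$ and $X'$, and put
$$Y'=\tfrac12X'+Z,\qquad Y=\tfrac12X+Y'.$$

Apply (29) with $\alpha=\frac12$ to the pair $(V',Y')$. Since $D(Q\|P_V)+\mathcal E/8\le E_1<E$, Lemma 1(a) shows that $g(Y')$ reproduces $V'$ w.h.p. Lemma 1(b), with $\mu$ the marginal density of $Y'$, then gives
$$\log\frac{\varphi(Z)}{q(Y')}\ge kR_\Delta(Q)-o_P(k).\tag{30}$$

Since $Y'$ is independent of $V$, we have $q(Y|V)=q(Y')$. The density of $(V,Y)$ with respect to the true law therefore satisfies
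$$\begin{aligned}\log\Lambda&=\log\frac{Q^k(V)}{P_V^k(V)}+\log\frac{\varphi(Z)}{\varphi\big(Z+\frac12(X'-X)\big)}-\log\frac{\varphi(Z)}{q(Y')}\\&\le kD(Q\|P_V)+\tfrac18\|X-X'\|^2-kR_\Delta(Q)+o_P(k),\end{aligned}$$
where we used (30).

Choose $\delta>0$ with $E_1+\delta\mathcal E/4<E$. By independence, $\mathbb E\|X-X'\|^2\le2k\mathcal E$. By Markov's inequality, the event
$$\mathcal B=\big\{\|X-X'\|^2\le2k\mathcal E(1+\delta)\big\}$$
has probability at least $\delta/(1+\delta)$. On $\mathcal B$ we have $\log\Lambda\le k(E_1+\delta\mathcal E/4)+o_P(k)$. By Lemma 1(a), the probability that $\mathcal B$ occurs and $g(Y)$ fails for $V$ tends to zero. Both $Y$ and $\mathcal B$ are symmetric in the two sources, so the same holds for $V'$.

Thus, with probability bounded away from zero, $g(Y)$ is within distortion $k\Delta$ of both $V$ and $V'$. In that case
$$\frac1k\sum_{i=1}^k\min_{\hat v}\frac{d(V_i,\hat v)+d(V_i',\hat v)}2\le\Delta.$$
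By the law of large numbers, the left side converges in probability to $\Delta_2(Q)>\Delta$. This contradiction proves $E_\infty(\mathcal E)\le E_1$. $\blacksquare$
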